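\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\tr}{Tr}

\title{Memory-Bounded, Multi-Pass\\ Non-Gaussian Component Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study non-Gaussian component analysis for algorithms that keep $s$ bits of memory and make $T$ passes over $N$ samples. The samples lie in $\R^d$ and are standard Gaussian except along one hidden direction, where they match only the first $k-1$ Gaussian moments. About $d$ samples determine this direction, whereas moment methods use about $d^{k/2}$. Known memory lower bounds that explain this gap allow only one pass, or require a signal that vanishes polynomially with $d$. We remove both restrictions for strictly sub-Gaussian hidden distributions, including the standard hard instances of Gaussian mixtures. At constant signal strength, with $\tilde O(d)$ memory and polylogarithmically many passes, the sample complexity is $\tilde\Theta(d^{k/2})$, and one pass attains it. If $Ts\le d^{2-\delta}$ with $0<\delta\le1$, then $\tilde\Omega(d^{\delta k/2})$ samples are necessary. The $d^{k/2}$ lower bound extends to all single-index models with bounded likelihood ratio, when an inverse-polylogarithmic fraction of the labels is informative. These results follow from a general theorem that turns a moment bound for one sample into a lower bound on $Ts$. That theorem also shows that learning an $n$-bit parity needs $Ts=\Omega(n^2)$ or $2^{\Omega(n)}$ samples, for every number of passes.
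\end{abstract}

\section{Introduction}

Non-Gaussian component analysis (NGCA) asks for the one direction along which high-dimensional data fail to be Gaussian \cite{blanchard}. It underlies hardness results for Gaussian mixtures and robust estimation \cite{dks}, and its supervised version is the single-index model \cite{damian}. Its difficulty is governed by the order $k$ of the first moment that differs from the Gaussian one. Exhaustive search needs $\tilde O(d)$ samples in dimension $d$, while spectral methods use about $d^{k/2}$ \cite{dh}.

Most evidence for this gap concerns statistical queries or low-degree polynomials. Neither model contains stochastic gradient descent. A more direct description of such a method is that it has \emph{little memory} and runs for \emph{few epochs}. The epochs cannot be ignored, since gradient methods that reuse their data can beat the limits established for their one-pass versions \cite{dandi,lee}. We therefore ask whether any algorithm with little memory and few passes can use substantially fewer than $d^{k/2}$ samples.

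The usual route to a multi-pass lower bound splits the data among machines, which write the successive memory states on a shared blackboard. When the signal has constant strength, this route is closed. A machine holding $\tilde\Theta(d)$ samples can solve the problem alone, and $\tilde\Theta(d)$ machines can solve it by writing down one sample each. Once $N$ is well above $d^2$, one of these two protocols is always available. A proof must use the fact that memory, unlike a blackboard, gets erased.

We give such a proof. For a class of hidden distributions that includes the uniform distribution and the ``parallel pancakes'' mixtures of \cite{dks}, we show that $NTs=\Omega(d^{k/2+1})$ over a polynomial range of budgets $Ts\ge d$. This is tight up to logarithms at nearly linear memory. We also obtain superlinear sample lower bounds whenever $Ts=o(d^2)$. No restriction is placed on running time.

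Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:model} sets up the model. Section~\ref{sec:general} proves the general theorem. Sections~\ref{sec:constant} and~\ref{sec:diluted} apply it to NGCA and to single-index models, Section~\ref{sec:alg} gives the matching algorithm, and Section~\ref{sec:parity} treats parities.

\section{Related Work}
\label{sec:related}

The closest multi-pass result is due to Dudeja and Hsu \cite{dh}. For NGCA with signal strength $\lambda$, they show that $N\lambda^2Ts$ cannot be polynomially smaller than $d^{\lceil (k+1)/2\rceil}$. Their proof uses the blackboard reduction, and it needs $\lambda$ to be a sufficiently small inverse power of $d$. They also give a spectral estimator with $\tilde O(d^{k/2}/\lambda^2)$ samples for even $k$. Multi-pass bounds for correlation detection and for sparse planted structures appear in \cite{dagan,ghps}.

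A second line of work starts with Raz's one-pass lower bound for parities \cite{raz16,raz17}. It was extended to extractor-based problems in \cite{grt18} and to linear regression in \cite{ssv}. The recent paper \cite{mst} treats a class of NGCA testing problems with bounded likelihood ratio, and proves that one pass needs $\Omega(d^2N^{-2/k})$ bits. Theorem~\ref{thm:main}(b) below has the same form, up to a logarithm, with $Ts$ in place of $s$. Our task is estimation and we work under our own hypotheses, so we do not claim to subsume that theorem. Lower bounds specific to stochastic gradient descent are proved in \cite{barzilai}.

Extending Raz's method to several passes has been difficult. For parities, Garg, Raz and Tal \cite{grt19} proved that two passes need $\Omega(n^{3/2})$ bits or $2^{\Omega(\sqrt n)}$ samples. Lyu, Tal, Wu and Yang \cite{ltwy} obtained $\Omega(n^2)$ bits or $2^{\Omega(n)}$ samples for any constant number of passes. Their bound deteriorates rapidly with $T$, and is nontrivial up to about $\log\log n$ passes.

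We borrow several ideas from these papers. From \cite{raz17,grt18} we take a potential given by a high power of the correlation with a target state, and the device of stopping when the true parameter becomes too likely. From \cite{grt19,ltwy} we take the simultaneous simulation of several passes. Our new step is to impose one stopping rule on \emph{every segment} of the stream, with a threshold that does not grow from pass to pass.

To our knowledge, no earlier multi-pass bound reaches $d^{k/2}$ samples at constant signal strength, and no earlier bound of Raz's type loses only a factor $T$ in memory.

\section{Problem Formulation and Notation}
\label{sec:model}

An algorithm with $s\ge1$ bits and $T$ passes has state space $\cS=\{0,1\}^s$ and a fixed initial state $S^1_0$. On samples $x_1,\dots,x_N$ it computes
\[
S^p_t=f_{p,t}(S^p_{t-1},x_t),\qquad S^{p+1}_0=S^p_N,
\]
and outputs a function of $S^T_N$. The maps $f_{p,t}$ are arbitrary measurable functions. This is the model of \cite{dh}. Our lower bounds hold on average over a prior, so they cover randomized algorithms, by fixing the random bits.

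In an \emph{estimation problem}, a parameter $u$ is drawn from a prior $\mu$, and the samples are i.i.d.\ from $P_u$. We assume that $P_u$ has a density $L_u\le B$ with respect to a reference distribution $P_0$. We also write $P_u$ and $P_0$ for the product measures, and $\E_0$ for expectation under $P_0$. Let $\alpha$ be the best probability of success for an output chosen without seeing the data. A probability measure $\nu$ is \emph{$q$-spread} if $\nu\le e^q\mu$. We set
\[
F_\nu(x)=\int L_u(x)\,d\nu(u).
\]

In a \emph{hidden-direction model}, $\mu$ is uniform on the unit sphere of $\R^d$. We fix the law of a pair $(Z,y)$, where $Z$ is real and $y$ is a label. A sample is $(x,y)$ with
\begin{equation}
\label{eq:model}
x=Zu+(I-uu^\top)g,\qquad g\sim\cN(0,I_d)\ \text{independent of }(Z,y).
\end{equation}
NGCA is the case with no label. Single-index models are the case $Z\sim\cN(0,1)$. We assume that the law of $Z$ given $y$ has a density $L(\cdot,y)\le B$ with respect to $\cN(0,1)$. Under $P_0$, the vector $x$ is standard Gaussian and independent of $y$, so $L_u(x,y)=L(\ip xu,y)$.

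Let $\He_j$ be the monic Hermite polynomials. The model has \emph{order} $k$ if $k$ is the least $j\ge1$ for which $\E[\He_j(Z)\mid y]$ is not almost surely zero. This is the generative exponent of \cite{damian}. An algorithm \emph{recovers} $u$ if it outputs a unit vector $\hat u$ with $|\ip{\hat u}{u}|\ge1/10$, with probability at least $1/10$.

We call an NGCA model of even order $k\ge4$ \emph{strictly sub-Gaussian} if
\begin{equation}
\label{eq:subg}
\E\,\He_k(Z)<0,\qquad \E e^{aZ}<e^{a^2/2}\ \text{ for all }a\ne0,\qquad \lim_{|z|\to\infty}L(z)=0 .
\end{equation}
Appendix~\ref{app:examples} verifies \eqref{eq:subg} for two examples.
\begin{itemize}
\item $Z$ is uniform on $[-\sqrt3,\sqrt3]$. Here $k=4$.
\item $Z=\sqrt{1-v}\,\xi+\sqrt v\,G$, where $0<v<1$, $\xi$ follows the Gauss--Hermite rule with $M\ge2$ nodes, and $G$ is an independent standard normal. Here $x$ is a mixture of $M$ Gaussians, as in \cite{dks}, and $k=2M$.
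\end{itemize}

Throughout, $G\sim\cN(0,1)$. The constants $c,C>0$ depend only on the law of $(Z,y)$ and may differ between occurrences. The dimension $d$ is sufficiently large. We write $\|\cdot\|$ for the Euclidean norm of a vector or tensor, and $\|\cdot\|_F$ for the Frobenius norm. A tilde hides powers of $\log d$. Finally, $b=\max\{Ts,d\}$.

\section{Lower Bounds and Algorithm}

We first prove a theorem for arbitrary estimation problems. Its hypothesis involves a single sample and no algorithm, so each application reduces to a moment calculation.

\subsection{From One Sample to Many Passes}
\label{sec:general}

\begin{theorem}
\label{thm:general}
Let $\kappa\ge14$, $\Delta\ge0$ and $h\ge4\log(2BNT)$. Suppose that
\begin{equation}
\label{eq:hyp}
\E_0F_\nu^{\kappa}\le e^{\Delta}\qquad\text{for every $5h$-spread }\nu .
\end{equation}
If $Ts\le\kappa h/8$ and $N\Delta\le\kappa h/4$, then every algorithm with $s$ bits, $T$ passes and $N$ samples succeeds with probability at most $e^{-h/2}+e^h\alpha$.
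\end{theorem}

\begin{proof}
There are three steps. (a) To each segment of the stream we attach a truncated likelihood ratio for the states at its two ends. (b) We show that this ratio exceeds $e^h$ for at most an $e^{-4h}$ fraction of the parameters, unless those states are extremely unlikely. (c) When a ratio first exceeds $e^h$, the stream splits into three segments, and changing measure on all three costs only $Be^{3h}$.

\medskip\noindent
\textbf{(a) Segments.} Let $1\le p\le T$, $0\le i\le j\le N$ and $\sigma\in\cS^p$. Define $\Phi^p_{i,j}(\sigma)\in\cS^p$ by running each pass $a\le p$ on $x_{i+1},\dots,x_j$, starting from the state $\sigma_a$. This makes sense for every $\sigma$, whether or not the algorithm would reach it. For fixed $\sigma$ it depends only on $x_{i+1},\dots,x_j$.

Fix $(p,i,\sigma)$ and put $Y_t=\Phi^p_{i,t}(\sigma)$. For $t=i,\dots,N$ in turn, define
\begin{equation}
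\label{eq:Lambda}
\Lambda_t(u,\tau)=\frac{P_u\big(Y_t=\tau,\ \ \Lambda_{t'}(u,Y_{t'})\le e^h\text{ for all }i\le t'<t\big)}{P_0(Y_t=\tau)} .
\end{equation}
If the denominator vanishes then so does the numerator, and we set the ratio to $0$. Note that $\Lambda_i(u,\sigma)=1$. Let $\bar\Lambda_t=\Lambda_t\ind\{\Lambda_t\le e^h\}$. Since $Y_{t+1}$ is a function of $Y_t$ and the independent sample $x_{t+1}$,
\begin{equation}
\label{eq:rec}
\Lambda_{t+1}(u,Y_{t+1})=\E_0\big[\bar\Lambda_t(u,Y_t)L_u(x_{t+1})\ \big|\ Y_{t+1}\big].
\end{equation}
In particular, $\Lambda_t\le Be^h$. Let
\[
\cA^p_{i,j}(\sigma,\tau)=\{u:\Lambda_j(u,\tau)>e^h\}.
\]

\medskip\noindent
\textbf{(b) One segment.} We claim that
\begin{equation}
\label{eq:claim}
\mu\big(\cA^p_{i,j}(\sigma,\tau)\big)\ge e^{-4h}\quad\Longrightarrow\quad P_0\big(\Phi^p_{i,j}(\sigma)=\tau\big)\le e^{-\kappa h/2}.
\end{equation}
Let $\rho$ be $\mu$ conditioned on this fixed set, so that $\rho\le e^{4h}\mu$. Put
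\[
W_t=\int\Lambda_t(u,Y_t)\,d\rho(u),\qquad \bar W_t=\int\bar\Lambda_t(u,Y_t)\,d\rho(u)\le W_t .
\]
By \eqref{eq:rec} and Jensen's inequality,
\[
\E_0W_{t+1}^\kappa\le\E_0\Big(\int\bar\Lambda_t(u,Y_t)L_u(x_{t+1})\,d\rho(u)\Big)^{\kappa}.
\]
Condition on $Y_t$. If $\bar W_t\le1$, the integral is at most $B$. Otherwise it equals $\bar W_tF_\nu(x_{t+1})$, where $\nu=\bar\Lambda_t(\cdot,Y_t)\rho/\bar W_t$ is $5h$-spread. Hence \eqref{eq:hyp} gives
\[
\E_0W_{t+1}^\kappa\le e^\Delta\,\E_0W_t^\kappa+B^\kappa .
\]
As $W_i=1$, we obtain $\E_0W_j^\kappa\le e^{N\Delta}(2BN)^\kappa\le e^{\kappa h/2}$. On the event $Y_j=\tau$ we have $W_j>e^h$. Markov's inequality now proves \eqref{eq:claim}.

\medskip\noindent
\textbf{(c) The whole run.} Write $S^{\le p}_t=(S^1_t,\dots,S^p_t)$ for the true states. For $i<j$, say that \emph{alarm $(p,i,j)$ rings} if $u\in\cA^p_{i,j}(S^{\le p}_i,S^{\le p}_j)$. Fix $(p,i,j)$. Let $D$ be the event that this alarm rings, while no alarm $(p',i',j')$ with $(p',j')$ lexicographically smaller than $(p,j)$ does.

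For $\sigma,\tau\in\cS^p$ and $\omega\in\cS^{p-1}$, let
\[
E(\sigma,\tau,\omega)=\big\{S^{\le p}_i=\sigma,\ S^{\le p}_j=\tau,\ S^{\le p-1}_N=\omega\big\}.
\]
This event equals $E_1\cap E_2\cap E_3$, where
\begin{align*}
E_1&=\{\Phi^p_{0,i}(S^1_0,\omega_1,\dots,\omega_{p-1})=\sigma\},\\
E_2&=\{\Phi^p_{i,j}(\sigma)=\tau\},\\
E_3&=\{\Phi^{p-1}_{j,N}(\tau_1,\dots,\tau_{p-1})=\omega\}.
\end{align*}
(If $p=1$, then $E_3$ is the sure event.) One inclusion is immediate. For the other, induct on the pass $a$. If it starts in the state assumed in $E_1$, it visits $\sigma_a$ and $\tau_a$. If $a<p$ it then ends in $\omega_a$, which is the assumed start of pass $a+1$.

The three events depend on disjoint sets of samples. On $D\cap E(\sigma,\tau,\omega)$, the following alarms are silent:
\[
(p,0,t)\ \text{ for }t\le i,\qquad (p,i,t)\ \text{ for }t<j,\qquad (p-1,j,t)\ \text{ for }t\le N .
\]
Once $u,\sigma,\tau,\omega$ are fixed, these are conditions on the first, second and third set of samples, respectively. By \eqref{eq:Lambda}, the event $E_1$ together with its condition has $P_u$-probability at most $e^hP_0(E_1)$. The same holds for $E_3$. For $E_2$ the bound is $Be^hP_0(E_2)$. By independence,
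\begin{equation}
\label{eq:three}
P_u\big(D\cap E(\sigma,\tau,\omega)\big)\le Be^{3h}\,\ind\{u\in\cA^p_{i,j}(\sigma,\tau)\}\;P_0\big(E(\sigma,\tau,\omega)\big).
\end{equation}

Average \eqref{eq:three} over $u$ and sum over $(\sigma,\tau,\omega)$. The events $E(\sigma,\tau,\omega)$ form a partition. So the pairs $(\sigma,\tau)$ with $\mu(\cA^p_{i,j}(\sigma,\tau))<e^{-4h}$ contribute at most $Be^{-h}$. For any other pair, \eqref{eq:claim} gives
\[
\sum_\omega P_0(E(\sigma,\tau,\omega))\le P_0(E_2)\le e^{-\kappa h/2}.
\]
There are at most $4^{Ts}$ pairs, and $4^{Ts}e^{-\kappa h/2}\le e^{-0.3\kappa h}\le e^{-4h}$. Therefore $\Pr(D)\le2Be^{-h}$. Summing over the at most $TN^2$ triples $(p,i,j)$, some alarm rings with probability at most $2BTN^2e^{-h}\le e^{-h/2}$.

Finally, for $\omega\in\cS^T$ the event $S^{\le T}_N=\omega$ equals $\{\Phi^T_{0,N}(S^1_0,\omega_1,\dots,\omega_{T-1})=\omega\}$. By \eqref{eq:Lambda},
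\[
P_u\big(S^{\le T}_N=\omega,\ \text{no alarm rings}\big)\le e^hP_0\big(S^{\le T}_N=\omega\big).
\]
The output is a function of $\omega$, and each output is correct on a set of $u$ of measure at most $\alpha$. So the algorithm succeeds without an alarm with probability at most $e^h\alpha$.
\end{proof}

\subsection{Constant Signal Strength}
\label{sec:constant}

\begin{theorem}
\label{thm:main}
Fix a strictly sub-Gaussian NGCA model of order $k$. Suppose an algorithm recovers $u$ from $N$ samples, and that $b=\max\{Ts,d\}\le cd^2$. Then:
\begin{enumerate}
\item[(a)] $N\ge c\,d^{k/2+1}/b$, provided that $b\le c\,d^{\frac32-\frac2{k+2}}/\log d$;
\item[(b)] $N\ge c\,\big(d^2/(b\log d)\big)^{k/2}$;
\item[(c)] $N\ge c\,d\,(d^2/b)^{(k-2)/4}$.
\end{enumerate}
\end{theorem}

For the mixtures of $M$ Gaussians above, $Ts=\tilde O(d)$ thus forces $N=\tilde\Omega(d^M)$. For $0<\delta\le 1$, the budget $Ts\le d^{2-\delta}$ forces $N=\tilde\Omega(d^{\delta M})$.

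\begin{proof}
To verify \eqref{eq:hyp}, we bound the variance of $F_\nu$, bound one high moment, and interpolate. We state these three facts here and prove them in the appendix.

\begin{lemma}
\label{lem:var}
In any hidden-direction model of order $k$, if $\nu$ is $q$-spread and $\sqrt d\le q\le d$, then $\E_0(F_\nu-1)^2\le C(q/d)^k$.
\end{lemma}

\begin{lemma}
\label{lem:high}
In a strictly sub-Gaussian model of order $k$, if $\nu$ is $q$-spread and $m\ge1$ is an integer, then
\[
\E_0F_\nu^m\le\exp\Big(Cm\Big(\frac{m+q}{d}\Big)^{k/2}\Big).
\]
\end{lemma}

\begin{lemma}
\label{lem:interp}
If $F\ge0$, $\E F=1$, $\kappa\ge2$ and $\ell\ge1$, then
\[
\E F^\kappa\le1+2\kappa^2\,\E(F-1)^2+2^{1-\ell}\,\E F^{\kappa\ell}.
\]
\end{lemma}

We may assume $N\le d^{k+3}$, and we have $T\le d^2$. Each choice of parameters below satisfies
\begin{equation}
\label{eq:params}
\sqrt d\le h\le d/400,\qquad \kappa\ge14,\qquad \kappa h\ge8b .
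\end{equation}
Then $h\ge4\log(2BNT)$. Also $\alpha\le2e^{-d/200}$ by the cap bound (Appendix~\ref{app:prelim}), so $e^{-h/2}+e^h\alpha<1/10$. Since the algorithm recovers $u$, Theorem~\ref{thm:general} shows that any $\Delta>0$ satisfying \eqref{eq:hyp} obeys
\begin{equation}
\label{eq:N}
N>\frac{\kappa h}{4\Delta}.
\end{equation}

For (c), take $\kappa=h=\lceil\sqrt{8b}\,\rceil$. Lemma~\ref{lem:high} allows $\Delta=Ch(h/d)^{k/2}$. Then \eqref{eq:N} gives $N\ge c\,d\,(d/h)^{k/2-1}$, which is (c).

For the other parts, put $\ell=\lceil2k\log_2d\rceil$ and $m_*=d^{k/(k+2)}$. Note that $m_*(m_*/d)^{k/2}=1$. Suppose first that $16b\ell\le m_*^2$, and take
\[
h=\max\{\sqrt d,\ 16b\ell/m_*\}\le m_*,\qquad \kappa=\lceil8b/h\rceil .
\]
Here $b/h\ge\min\{\sqrt d,\,m_*/(16\ell)\}$ is large, so \eqref{eq:params} holds and $\kappa\le16b/h\le m_*/\ell$. For a $5h$-spread $\nu$, Lemma~\ref{lem:high} gives $\E_0F_\nu^{\kappa\ell}\le C$. Lemmas~\ref{lem:var} and~\ref{lem:interp} then give
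\[
\E_0F_\nu^\kappa\le1+C\kappa^2(h/d)^k+Cd^{-2k}.
\]
So we may take $\Delta=C\kappa^2(h/d)^k$, and \eqref{eq:N} becomes
\begin{equation}
\label{eq:N2}
N\ge\frac{c\,d^k}{b\,h^{k-2}} .
\end{equation}
Under the hypothesis of (a) we have $16b\ell\le\sqrt d\,m_*\le m_*^2$ and $h=\sqrt d$, so \eqref{eq:N2} is (a). In general, $16b\ell\le m_*^2$ implies $h\le\sqrt{16b\ell}$, and then \eqref{eq:N2} implies (b).

It remains to prove (b) when $16b\ell>m_*^2$. In this case $(d^2/b)^{(k+2)/4}\le C\ell^{(k+2)/4}d$. Substituting this lower bound on $d$ in (c) gives $N\ge c\,(d^2/b)^{k/2}\ell^{-(k+2)/4}$, which implies (b).
\end{proof}

\subsection{General Models with Diluted Signal}
\label{sec:diluted}

We can drop condition \eqref{eq:subg}, and allow labels and odd orders, by weakening the signal slightly. The \emph{$\lambda$-diluted} model draws each sample from $\lambda P_u+(1-\lambda)P_0$. For a single-index model this is label noise: with probability $1-\lambda$, the label is replaced by an independent one.

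\begin{theorem}
\label{thm:diluted}
Fix any hidden-direction model of order $k\ge2$. Let $1/d\le\lambda\le1$ and $b\le c\,d/(\lambda\log d)$. Any algorithm that recovers $u$ in the $\lambda$-diluted model uses
\[
N\ge\frac{c\,d^{k/2+1}}{\lambda^2\,b}
\]
samples.
\end{theorem}

When $Ts=\tilde O(d)$, this applies already for $\lambda=1/\mathrm{polylog}(d)$. For odd $k$, it also exceeds the bound of \cite{dh} by a factor $\sqrt d$. The proof needs one more lemma in place of Lemma~\ref{lem:high}; it too is proved in the appendix.

\begin{lemma}
\label{lem:diluted}
In the $\lambda$-diluted model of order $k\ge2$, if $\nu$ is $5\sqrt d$-spread and $m\le c\sqrt d/\lambda$ is a positive integer, then $\E_0F_\nu^m\le4$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:diluted}]
As before, $T\le d^2$ and we may assume $N\le d^{k+3}$. Take $h=\sqrt d$, $\kappa=\lceil8b/\sqrt d\,\rceil$ and $\ell=\lceil2k\log_2d\rceil$. Then \eqref{eq:params} holds, and Lemma~\ref{lem:diluted} applies with $m=\kappa\ell$. Dilution multiplies $F_\nu-1$ by $\lambda$, so Lemma~\ref{lem:var} gives $\E_0(F_\nu-1)^2\le C\lambda^2d^{-k/2}$. Since $2^{-\ell}\le d^{-2k}\le\lambda^2d^{-k/2}$, Lemma~\ref{lem:interp} allows $\Delta=C\kappa^2\lambda^2d^{-k/2}$. The claim follows from \eqref{eq:N}.
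\end{proof}

\noindent
\textbf{Remark.} Our bounds concern estimation, with the samples in the same order in every pass. We do not treat single-index models at constant signal strength. We also do not claim that Theorem~\ref{thm:main} is tight when $b$ is polynomially larger than $d$.

\subsection{A Matching One-Pass Algorithm}
\label{sec:alg}

The algorithm applies the block power method of Mitliagkas, Caramanis and Jain \cite{mcj} to a reweighted covariance matrix of the kind used in \cite{hsss,dh}. As in \cite{mcj}, each iteration uses a fresh block of samples, and the noise along $u$ is bounded separately from the total noise.

Consider NGCA of even order $k\ge4$, and let
\[
w(x)=\Big(\frac{\|x\|^2-d}{\sqrt d}\Big)^{k/2-1}-a_d ,
\]
where the constant $a_d=O(1)$ is chosen so that $\E_0[w(x)xx^\top]=0$. This is possible by rotational symmetry. Start from the first coordinate vector $v$. For each of $R=\lceil\log_2(100\sqrt d)\rceil+1$ consecutive blocks of $n_0$ samples, accumulate
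\[
z=\frac1{n_0}\sum_{t\in\text{block}}w(x_t)\ip{x_t}{v}\,x_t,\qquad\text{and then set }v\leftarrow z/\|z\| .
\]

\begin{theorem}
\label{thm:upper}
Fix $0<\epsilon\le1/200$ and let $n_0=\lceil Cd^{k/2}(\log d)/\epsilon^2\rceil$. With probability at least $0.9$, the final vector satisfies $\ip vu^2\ge1-16\epsilon^2$. The algorithm uses one pass, $O(d\log d)$ bits and $O(d^{k/2}\log^2d)$ samples.
\end{theorem}

The proof is in Appendix~\ref{app:upper}. Together with Theorem~\ref{thm:main}(a), it determines the sample complexity.

\begin{corollary}
For a strictly sub-Gaussian model of order $k$, suppose that $s\ge Cd\log d$ and $Ts=\tilde O(d)$. Then $\tilde\Theta(d^{k/2})$ samples are necessary and sufficient to recover $u$.
\end{corollary}

\subsection{Parities with Any Number of Passes}
\label{sec:parity}

Theorem~\ref{thm:general} is not specific to Gaussian data. In parity learning, $u$ is uniform in $\mathbb F_2^n$, and a sample is $(a,\ip au)$ with $a$ uniform in $\mathbb F_2^n$.

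\begin{corollary}
\label{cor:parity}
For large $n$, an algorithm with $Ts\le n^2/1000$ and $N\le2^{n/100}$ outputs $u$ with probability at most $2e^{-n/60}$.
\end{corollary}

\begin{proof}
Let $P_0$ be uniform, so that $L_u(a,y)=1+(-1)^{\ip au+y}$, $B=2$ and $\alpha=2^{-n}$. Take $h=n/30$ and $\kappa=\lfloor n/4\rfloor$. We have $F_\nu(a,y)=1+(-1)^y\hat\nu(a)$, where $\hat\nu(a)=\E_{u\sim\nu}(-1)^{\ip au}$. If $\nu$ is $5h$-spread, Parseval's identity gives $\sum_a\hat\nu(a)^2\le e^{5h}\le2^{n/4}$. In the binomial expansion of $F_\nu^\kappa$ the odd powers average to zero, and $|\hat\nu|\le1$. Hence
\[
\E_0F_\nu^\kappa\le1+2^\kappa\,\E_a\hat\nu(a)^2\le1+2^{-n/2}.
\]
All hypotheses of Theorem~\ref{thm:general} hold with $\Delta=2^{-n/2}$.
\end{proof}

\noindent
\textbf{Remark.} The product $Ts=\Theta(n^2)$ is attained at both ends of the range. Gaussian elimination has $T=1$ and $s=O(n^2)$. Wiedemann's algorithm \cite{wiedemann}, with one matrix--vector product per pass, has $T,s=O(n)$. Both succeed with constant probability from $n$ samples.

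\appendix

\section{Preliminaries}
\label{app:prelim}

We use three standard facts.

\begin{itemize}
\item \emph{Cap bound.} For a unit vector $v$ and $t>0$, we have $\mu(|\ip uv|\ge t)\le2e^{-dt^2/2}$.

\item \emph{Gaussian chaos} \cite{janson}. Let $g\sim\cN(0,I_d)$, let $\He_r(g)$ be its Hermite tensor of order $r$, and let $W$ be a symmetric tensor of order $j$. Then
\[
\ip W{g^{\otimes j}}=\sum_{0\le t\le j/2}\frac{j!}{2^t\,t!\,(j-2t)!}\ \ip{\tr^tW}{\He_{j-2t}(g)},
\]
where $\tr^t$ contracts $t$ pairs of indices. For a symmetric tensor $V$ of order $r$ and $q\ge2$, hypercontractivity gives $\|\ip V{\He_r(g)}\|_{L^q}\le q^{r/2}\sqrt{r!}\,\|V\|$.

\item \emph{Hanson--Wright inequality} \cite{rv}. Let $\mathbf Z$ have independent mean-zero coordinates of sub-Gaussian norm at most $K$. For every matrix $H$ and $t>0$,
\[
\Pr\big(|\mathbf Z^\top H\mathbf Z-\E\,\mathbf Z^\top H\mathbf Z|>t\big)\le2\exp\Big(-c\min\Big\{\frac{t^2}{K^4\|H\|_F^2},\ \frac t{K^2\|H\|_{\mathrm{op}}}\Big\}\Big).
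\]
\end{itemize}

We also need a bound on the projection of a spread vector.

\begin{lemma}
\label{lem:proj}
Let $\Pi$ be an orthogonal projection of rank at most $m$, where $m\ge1$. Let $u\sim\nu$ with $\nu$ $q$-spread, and put $\theta=\|\Pi u\|^2$. Then
\[
\E e^{d\theta/4}\le e^{m+q},\qquad \E\,\theta^{k/2}\le C\big((m+q)/d\big)^{k/2}.
\]
\end{lemma}

\begin{proof}
Under $\mu$, write $u=g/\|g\|$. Then $\|g\|^2$ has mean $d$ and is independent of $u$. By Jensen's inequality, $\E_\mu e^{d\theta/4}\le\E e^{\|\Pi g\|^2/4}\le2^{m/2}$. Passing to $\nu$ costs a factor $e^q$, which gives the first claim. It follows that $\Pr(\theta>4(m+q+t)/d)\le e^{-t}$. Integrating this tail gives the second claim.
\end{proof}

\section{Proof of Lemma~\ref{lem:var}}

Expanding $L(\cdot,y)$ in Hermite polynomials gives
\[
\E_0\big[(L_u-1)(L_{u'}-1)\big]=\sum_{j\ge k}\gamma_j\ip u{u'}^j,\qquad \gamma_j=\frac{\E\big[\E[\He_j(Z)\mid y]^2\big]}{j!}.
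\]
Here $\sum_j\gamma_j\le\E_0L_u^2\le B$. Let $M_j=\E\ip u{u'}^j$ for independent $u,u'\sim\nu$. One of $k$ and $k+1$ is even, and $|\ip u{u'}|\le1$. Hence
\[
\E_0(F_\nu-1)^2=\sum_{j\ge k}\gamma_jM_j\le B\max\{M_k,M_{k+1}\}.
\]
As $q\le d$, it suffices to show $M_j\le C(q/d)^j$ for $j\in\{k,k+1\}$.

We have $\sqrt{M_j}=\|\E_\nu u^{\otimes j}\|=\E_\nu\ip W{u^{\otimes j}}$ for some symmetric $W$ with $\|W\|=1$. Therefore
\[
\sqrt{M_j}\le\|\ip W{u^{\otimes j}}\|_{L^q(\nu)}\le e\,\|\ip W{u^{\otimes j}}\|_{L^q(\mu)}\le e\,d^{-j/2}\,\|\ip W{g^{\otimes j}}\|_{L^q}.
\]
The last step uses the independence of $\|g\|$ and $g/\|g\|$, and $\E\|g\|^{jq}\ge d^{jq/2}$. By Cauchy--Schwarz, $\|\tr^tW\|\le d^{t/2}$. The chaos expansion now gives
\[
\|\ip W{g^{\otimes j}}\|_{L^q}\le C\sum_{t\le j/2}q^{j/2-t}d^{t/2}\le Cq^{j/2},
\]
because $q\ge\sqrt d$. \qed

\section{Proof of Lemma~\ref{lem:high}}

For $a\in\R$ and $0\le\theta\le1$, let $Q(a,\theta)=\E L(a+\sqrt{1-\theta}\,G)$. We first show that
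\begin{equation}
\label{eq:onesided}
Q(a,\theta)\le1+C\theta^{k/2}\qquad\text{for all }a\text{ and }\theta .
\end{equation}
This is the only use of \eqref{eq:subg}. What matters is that the bound is uniform in the shift $a$.

The function $Q$ is the convolution of the bounded function $L$ with a Gaussian density. So it is smooth for $\theta<1$, and each derivative is bounded on $\R\times[0,1/2]$. It satisfies $\partial_\theta Q=-\frac12\partial_a^2Q$ and $\partial_a^jQ(0,0)=c_j$, where $c_j=\E\,\He_j(Z)$. Thus
\[
\partial_\theta^i\partial_a^jQ(0,0)=(-1/2)^i\,c_{j+2i},
\]
which vanishes when $0<j+2i<k$. With $r=|a|+\sqrt\theta\le1/2$, Taylor's theorem gives
\[
Q(a,\theta)\le1+\frac{c_k}{k!}a^k+C\theta r^{k-2}+Cr^{k+1}.
\]
For any $\eta>0$, Young's inequality gives $\theta r^{k-2}\le\eta r^k+C_\eta\theta^{k/2}$. Also $r^k\le2^k(a^k+\theta^{k/2})$, and $c_k<0$. Choosing $\eta$ and $r_0$ small, we obtain \eqref{eq:onesided} whenever $r\le r_0$.

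Next, $Q(a,0)=e^{-a^2/2}\,\E e^{aZ}$ is continuous, is less than $1$ for $a\ne0$, and tends to $0$ as $|a|\to\infty$. So $Q(a,0)\le1-c$ for $|a|\ge r_0/2$. Since $\partial_\theta Q$ is bounded, there is $\theta_0\in(0,r_0^2/4]$ such that $Q(a,\theta)\le1$ for $|a|\ge r_0/2$ and $\theta\le\theta_0$. This proves \eqref{eq:onesided} for all $\theta\le\theta_0$. For $\theta>\theta_0$ it follows from $Q\le B$.

Now draw $u_1,\dots,u_m$ independently from $\nu$, so that
\[
\E_0F_\nu^m=\E_{u_1,\dots,u_m}\,\E_0\prod_{i=1}^mL(\ip x{u_i}).
\]
Let $\Pi_{i-1}$ project onto the span of $u_1,\dots,u_{i-1}$, and put $\theta_i=\|\Pi_{i-1}u_i\|^2$. The first $i-1$ factors are functions of $\Pi_{i-1}x$. Given $\Pi_{i-1}x$, the variable $\ip x{u_i}$ is Gaussian with variance $1-\theta_i$. Applying \eqref{eq:onesided} for $i=m,m-1,\dots,1$, we get
\[
\E_0\prod_{i=1}^mL(\ip x{u_i})\le\prod_{i=1}^m\big(1+C\theta_i^{k/2}\big).
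\]
Finally, integrate out $u_m,\dots,u_1$ in this order. By Lemma~\ref{lem:proj}, each contributes a factor of at most $1+C((m+q)/d)^{k/2}$. \qed

\section{Proof of Lemma~\ref{lem:interp}}

It suffices to show that, for all $t\ge0$,
\[
t^\kappa\le1+\kappa(t-1)+2\kappa^2(t-1)^2+2^{1-\ell}t^{\kappa\ell}.
\]
For $t\le1+1/\kappa$, this follows from Taylor's theorem, since the second derivative of $t^\kappa$ is at most $e\kappa^2$ there. For larger $t$ we have $t^\kappa\ge2$, so $t^\kappa\le2^{1-\ell}t^{\kappa\ell}$, and the other terms are positive. \qed

\section{Proof of Lemma~\ref{lem:diluted}}

Write $F_\nu=1-\lambda+\lambda F$, where $F$ is the corresponding function in the undiluted model. We first show that
\begin{equation}
\label{eq:lowmoments}
\E_0F^J\le3\qquad\text{for all integers }0\le J\le J_0:=c_1\sqrt d,
\end{equation}
where $c_1>0$ is a small constant.

Draw $u_1,\dots,u_J$ independently from $\nu$, and let $\Gamma$ be their Gram matrix. Define $\theta_i$ as in the proof of Lemma~\ref{lem:high}, and let $\Theta=\sum_i\theta_i$. Gram--Schmidt gives $\Gamma=(I+A)(I+A)^\top$ with $A$ lower triangular and
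\[
\|A\|_F^2=\sum_i\Big(\theta_i+\big(1-\sqrt{1-\theta_i}\big)^2\Big)\le2\Theta .
\]
So $\delta:=\|\Gamma-I\|_F\le3\sqrt{2\Theta}$ when $\Theta\le1/2$.

Fix the label $y$, and suppose $\delta\le1/2$. Let $\mathbf Z\in\R^J$ have i.i.d.\ coordinates with the law of $Z$ given $y$. Comparing the densities of $\cN(0,\Gamma)$ and $\cN(0,I)$ gives
\begin{equation}
\label{eq:gram}
\E_x\prod_{i=1}^JL(\ip x{u_i},y)=(\det\Gamma)^{-1/2}\ \E\exp(\mathbf Z^\top H\mathbf Z),\qquad H=\tfrac12(I-\Gamma^{-1}).
\end{equation}
The coordinates of $\mathbf Z$ have mean zero because $k\ge2$. Their sub-Gaussian norm is at most $C$ because $L\le B$. Since $\tr(\Gamma-I)=0$, both $\log\det\Gamma$ and $\tr H$ are $O(\delta^2)$. Moreover $\|H\|_F\le\delta$. By the Hanson--Wright inequality, \eqref{eq:gram} tends to $1$ as $\delta\to0$, uniformly in $J$ and $y$. So it is at most $2$ whenever $\Theta\le\Theta_0$, for some constant $\Theta_0>0$.

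Applying Lemma~\ref{lem:proj} to $u_J,\dots,u_1$ in turn gives $\E e^{d\Theta/4}\le e^{J(J+5\sqrt d)}$. If $c_1$ is small enough, then
\[
\Pr(\Theta>\Theta_0)\le e^{-\Theta_0d/8}\le B^{-J}.
\]
On this event we bound the product by $B^J$. This proves \eqref{eq:lowmoments}.

By the binomial theorem,
\[
\E_0F_\nu^m=\sum_{J=0}^m\binom mJ\lambda^J(1-\lambda)^{m-J}\,\E_0F^J\le3+\sum_{J>J_0}\Big(\frac{e\,m\lambda B}{J}\Big)^J .
\]
The last sum is at most $1$ when $m\lambda\le J_0/(2eB)$. \qed

\section{Proof of Theorem~\ref{thm:upper}}
\label{app:upper}

By \eqref{eq:model}, $w(x)xx^\top$ is a polynomial of degree $k$ in $Z$, with leading coefficient $d^{-(k-2)/4}uu^\top$. The moments of $Z$ below order $k$ are Gaussian, and $\E Z^k-\E G^k=\E\,\He_k(Z)\ne0$. Since $\E_0[w(x)xx^\top]=0$, under $P_u$ we get
\[
\E[w(x)xx^\top]=\beta\,uu^\top,\qquad\beta=d^{-(k-2)/4}\,\E\,\He_k(Z).
\]

Consider one block. It is independent of the current unit vector $v$, given $u$. Write $z=\beta\ip uv\,u+\zeta$. Every fixed moment of $w$ under $P_0$ is $O(1)$, and $P_u\le BP_0$. So H\"older's inequality gives
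\[
\E\|\zeta\|^2\le Cd/n_0,\qquad\E\ip\zeta u^2\le C/n_0 .
\]
By Markov's inequality and a union bound, with probability at least $0.95$ all $R$ blocks satisfy
\begin{equation}
\label{eq:noise}
\|\zeta\|\le\epsilon|\beta|,\qquad|\ip\zeta u|\le\epsilon|\beta|/\sqrt d,
\end{equation}
even with $\epsilon/2$ in place of $\epsilon$.

The algorithm stores the running sum and the previous block's sum, from which it computes $v$. It rounds each coordinate to a multiple of $d^{-2k}$ after every sample. This changes $z$ by at most $n_0d^{1/2-2k}\le\epsilon|\beta|/(2\sqrt d)$, so \eqref{eq:noise} holds with rounding included. The norms of the terms in one block have expected sum at most $C\sqrt d$. Hence all stored coordinates are at most $d$ in absolute value, with probability $1-o(1)$. So $O(d\log d)$ bits suffice.

Let $\rho=|\ip uv|$. Initially $\rho\ge1/(100\sqrt d)$ with probability at least $0.99$. While this inequality holds, \eqref{eq:noise} gives $|\ip zu|\ge|\beta|\rho/2$, and the part of $z$ orthogonal to $u$ has norm at most $\epsilon|\beta|$. The next overlap is therefore at least
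\[
\frac{\rho}{\sqrt{\rho^2+4\epsilon^2}}\ \ge\ \min\{2\rho,\ 1/2\}.
\]
After $R-1$ blocks we have $\rho\ge1/2$. The last block then gives $\rho^2\ge1/(1+16\epsilon^2)\ge1-16\epsilon^2$. \qed

\section{The Two Examples}
\label{app:examples}

For the uniform distribution, $L$ is bounded and has compact support. The first three moments are Gaussian, and $\E\,\He_4(Z)=9/5-3<0$. Comparing power series term by term gives $\E e^{aZ}=\sinh(\sqrt3a)/(\sqrt3a)<e^{a^2/2}$ for $a\ne0$.

For the mixture, each component of $Z$ has variance $v<1$, so $L$ is bounded and vanishes at infinity. The Gauss--Hermite rule integrates polynomials of degree below $2M$ exactly. Let $f$ be Gaussian-integrable with $f^{(2M)}>0$. Let $\pi$ be the polynomial of degree below $2M$ that matches $f$ and $f'$ at the nodes. By the interpolation error formula, $f>\pi$ away from the nodes. Hence
\[
\E f(\xi)=\E\pi(\xi)=\E\pi(G)<\E f(G).
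\]
Taking $f=\He_{2M}$ gives $\E\,\He_{2M}(\xi)<0$. Taking $f(z)=e^{az}$ with $a\ne0$ gives $\E e^{a\xi}<e^{a^2/2}$. Finally,
\[
\E\,\He_j(Z)=(1-v)^{j/2}\,\E\,\He_j(\xi),\qquad \E e^{aZ}=e^{va^2/2}\,\E e^{a\sqrt{1-v}\,\xi}.
\]
So the model has order $2M$ and satisfies \eqref{eq:subg}.

\end{document}
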